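\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}
\usepackage{xcolor,mdframed}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ospace}{\mathcal{O}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathbf{d}_{\rm KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fg}{\mathsf{F}}
\newcommand{\Lp}{\mathsf{L}}
\newenvironment{summary}
{\begin{mdframed}[linecolor=black!10,backgroundcolor=black!10]\subsection*{Summary}}
{\end{mdframed}}

\title{The Capacity Cost of Never Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
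Kumar et al.\ split the prediction error of a continual learning agent into forgetting and implasticity, and they attribute the tension between the two to limited information capacity. We ask how much capacity an agent in steady state needs to keep forgetting at most $f$ and implasticity at most $\ell$. We consider finite, identifiable hidden Markov environments with strictly positive transition-emission matrices. Up to an additive constant that depends on the environment, the answer lies between $R(\sqrt{f+\ell})$ and $R(\sqrt f+\ell)$, where $R(\epsilon)$ is the entropy of the Bayesian posterior rounded to precision $\epsilon$. The upper bound rests on an agent with finite capacity and exactly zero forgetting.

Both bounds are attained within this class. If the posterior determines the latest observation, the upper bound is tight, so implasticity $\ell$ saves only as much capacity as forgetting $\ell^2$. For a coin that is replaced often enough, refusing to forget asymptotically doubles the capacity needed for a small error. If the matrices are invertible and two distinct observation words of equal length have the same matrix product, the lower bound is tight. In particular, adding one irrelevant fair bit to each observation removes the doubling. Outside the class the cost can be infinite. We construct a three-symbol environment in which every finite-capacity agent that never forgets learns nothing.
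\end{abstract}

\section{Introduction}

An agent that learns indefinitely with bounded memory has to let information go. Consider an agent that predicts tosses of a coin, which is occasionally swapped for another. Every past toss bears on the current bias, so the agent cannot retain all that is relevant. It can drop something it has already stored, or it can decline to store part of what it has just seen. A designer would like to know whether these two economies are interchangeable, and at what rate.

\citet{kumar} make it possible to pose this question mathematically. They write an agent's informational error as a sum of two conditional mutual informations, called \emph{forgetting} and \emph{implasticity}. They argue that limited capacity forces a trade-off between the two, and they compute both terms for a noisy least mean squares (LMS) agent as its stepsize varies. The decomposition is an identity, however, and does not say which pairs of errors are attainable. Their example of an agent with zero forgetting, noiseless LMS, has infinite capacity.

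The capacity bounds that we know of concern total error. \citet{bigworld} use the decomposition to motivate benchmarks, and \citet{wen} minimize squared error in a class of linear-Gaussian environments under a mutual information constraint. For hidden Markov models, \citet{marzen} bound the entropy of nearly optimal predictive features by rounding the posterior. \citet{feng} round the posterior recursively and show that $\Theta(\log(1/\epsilon))$ bits are necessary and sufficient for accuracy $\epsilon$ in nondegenerate positive two-state models.

In this paper we treat the two errors separately. Let $C(f,\ell)$ be the least capacity with which an agent in steady state can have forgetting at most $f$ and implasticity at most $\ell$. For strictly positive, identifiable hidden Markov environments with finite state and observation sets, we prove that
$$R\big(\sqrt{f+\ell}\big)-O(1)\;\le\;C(f,\ell)\;\le\;R\big(\sqrt f+\ell\big)+O(1),$$
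where $R(\epsilon)$ is the entropy of the posterior at precision $\epsilon$. We then give conditions under which each side is exact. The right side is exact when the posterior reveals the latest observation. The left side is exact when the update matrices are invertible and two words of equal length have the same product. Both cases occur in the coin replacement example of \citet{kumar}. For environments that meet neither condition, we obtain the two bounds but do not close the gap between them.

We also give an environment with unbounded latent memory in which $C(0,\ell)=\infty$ whenever $\ell$ is below the error of an agent that learns nothing. Thus, depending on the environment, never forgetting can cost an additive constant, a factor of two, or infinite capacity. All of our statements use the definitions of forgetting and implasticity due to \citet{kumar}, and none concerns running time.

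We borrow several ideas. Viewing the posterior as a random iteration of maps goes back to \citet{blackwell}. Our agents keep logs so that updates can be undone, as in reversible computation \citep{bennett}. One of them uses a one-time pad \citep{shannon} and an extreme-point argument familiar from perfect privacy \citep{rassouli}. The impossibility proof works with the gap between what a state knows about the past and what it knows about the future, which \citet{still} relate to dissipation.

Section~\ref{sec:setup} defines the frontier and develops our tools. Section~\ref{sec:lower} proves lower bounds, and Section~\ref{sec:upper} constructs agents that meet them. Section~\ref{sec:infinite} presents the environment in which forgetting is unavoidable. Section~\ref{sec:cases} revisits coin replacement and LMS.

\section{The Stability-Plasticity Frontier}\label{sec:setup}

\subsection{Agents in Steady State}

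An \emph{environment} is a stationary process $(O_t:t\in\mathbb Z)$ with values in a finite set $\ospace$. Its history is $H_t=O_{-\infty:t}$, and $\rho(\cdot|H_t)$ is the conditional law of $O_{t+1}$. The task is to predict $O_{t+1}$ under log-loss. Information is measured in nats.

An \emph{agent} consists of an update kernel $\psi$ and a state process $(U_t)$, with values in a standard Borel space, such that $(U_t,O_t)$ is stationary. Conditioned on $\mathcal F_t=\sigma(H_t,U_{-\infty:t})$, the next observation and state are drawn according to
$$O_{t+1}\sim\rho(\cdot|H_t),\qquad U_{t+1}\sim\psi(\cdot|U_t,O_{t+1}).$$
In this setting, the decomposition of \citet[Section 4.1]{kumar} reads
\begin{equation}\label{eq:decomp}
\underbrace{\I(O_{t+1};H_t|U_t)}_{\text{error}}
=\underbrace{\I(O_{t+1:\infty};U_{t-1}|U_t,O_t)}_{\text{forgetting }\Fg}
+\underbrace{\I(O_{t+1:\infty};O_t|U_t)}_{\text{implasticity }\Lp}.
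\end{equation}

\begin{definition}[frontier]
For $f,\ell\ge0$, let $C(f,\ell)$ be the infimum of $\Ent(U_t)$ over agents with $\Fg\le f$ and $\Lp\le\ell$.
\end{definition}

\citet{kumar} also measure capacity by $\I(U_t;H_t)$, which is at most $\Ent(U_t)$. We prove lower bounds for the smaller quantity and upper bounds for the larger. Our results on the frontier therefore hold under either measure.

\subsection{Hidden Markov Environments}

A hidden Markov environment has a latent chain $\theta_t\in\{1,\dots,d\}$, with $d\ge2$ and stationary law $\mu$. It is specified by matrices
$$T_o(i,j)=\Prob(O_{t+1}=o,\ \theta_{t+1}=j\,|\,\theta_t=i).$$
Let $\Delta$ be the simplex of row vectors, with the Euclidean norm. For a word $w$ of length $|w|=n$ and a belief $x\in\Delta$, put
$$T_w=T_{w_1}\cdots T_{w_n},\qquad P_x(w)=xT_w\one,\qquad \Phi_w(x)=xT_w/P_x(w).$$
Thus $P_x$ is the law of future observations when the latent state has law $x$, and $\Phi_w$ is the Bayesian update. We call the environment \emph{regular} if every $T_o$ has strictly positive entries and the model is identifiable, meaning that $x\mapsto P_x$ is injective.

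\begin{example}\label{ex:coin}
{\bf (coin replacement)} A coin has bias $p\in(1/2,1)$ or $1-p$. After each toss it is replaced, with probability $q\in(0,1)$, by a coin whose bias is drawn uniformly from these two values. Then $\ospace=\{+,-\}$ and $T_\pm=E_\pm A$, where
$$E_+=\mathrm{diag}(p,1-p),\qquad E_-=\mathrm{diag}(1-p,p),\qquad A=(1-q)I+\tfrac q2\one\one^\top.$$
This is a one-coin version of Example 2 of \citet{kumar}. It is regular, and $T_+$ and $T_-$ are invertible.
\end{example}

Through Section~\ref{sec:upper}, the environment is regular. We write $K$ for constants that depend only on the environment and may change from line to line. We write $a\asymp b$ if $a/K\le b\le Ka$.

We need two standard facts. First, a strictly positive matrix is a strict contraction of Hilbert's projective metric \citep{birkhoff}. The maps $\Phi_o$ are Lipschitz, and their images lie in a compact convex set $\Delta_0$ of positive vectors, on which that metric is equivalent to the norm. Hence, for some $\tau<1$,
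\begin{equation}\label{eq:contract}
\|\Phi_w(x)-\Phi_w(y)\|\le K\tau^{|w|}\|x-y\|\qquad(x,y\in\Delta).
\end{equation}
In particular, the posterior $\beta_t=\Prob(\theta_t=\cdot|H_t)$ equals $\lim_n\Phi_{O_{t-n:t}}(x)$, uniformly in $x$.

Second,
\begin{equation}\label{eq:quad}
\KL(P_x\|P_y)\asymp\|x-y\|^2\qquad(x,y\in\Delta_0).
\end{equation}
The upper bound follows from $\KL(P_x\|P_y)\le\KL(x\|y)\le\sum_i(x_i-y_i)^2/y_i$. For the lower bound, note that the kernels of the linear maps $x\mapsto(xT_w\one)_{|w|=n}$ decrease to $\{0\}$. One of these maps is therefore injective, and we apply Pinsker's inequality at that horizon.

\subsection{Errors as Distances Between Beliefs}

Let $b_t=\E[\beta_t|U_t]$ be the belief that the agent state supports, and let $\hat b_t=\E[\beta_t|U_t,O_t]$.

\begin{lemma}\label{lem:dist}
Every agent has the following properties.
\begin{enumerate}
\item[(i)] $\Fg\asymp\E\|\Phi_{O_t}(b_{t-1})-\hat b_t\|^2$ and $\Lp\asymp\E\|\hat b_t-b_t\|^2$.
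\item[(ii)] If $b_{t-1}$ is a function of $(U_t,O_t)$, then $\Fg=0$.
\item[(iii)] $\Fg+\Lp\le K\,\E\|\beta_t-Z_t\|^2$ for every function $Z_t$ of $U_t$.
\item[(iv)] $\E\|\hat b_t-b_t\|\le 3\,\Prob(O_t\ne o^*(U_t))$ for every function $o^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E[\beta_t1\{O_t=o\}|\mathcal F_{t-1}]=\beta_{t-1}T_o$ and $U_t\perp H_t\,|\,(U_{t-1},O_t)$. Therefore
$$\E[\beta_t|U_{t-1},U_t,O_t]=\Phi_{O_t}(b_{t-1}).$$
Given $\mathcal F_t$, the future has law $P_{\beta_t}$, which is linear in $\beta_t$. It follows that
$$\Fg=\E\,\KL\big(P_{\Phi_{O_t}(b_{t-1})}\big\|P_{\hat b_t}\big),\qquad \Lp=\E\,\KL\big(P_{\hat b_t}\big\|P_{b_t}\big),$$
and \eqref{eq:quad} gives (i). Under the hypothesis of (ii), the tower property gives $\hat b_t=\Phi_{O_t}(b_{t-1})$, so $\Fg=0$. By orthogonality, the two mean squares in (i) sum to at most $\E\|\beta_t-b_t\|^2\le\E\|\beta_t-Z_t\|^2$, which gives (iii).

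For (iv), let $(O',\hat b')$ be a conditionally independent copy of $(O_t,\hat b_t)$ given $U_t$. By Jensen's inequality,
$$\E\|\hat b_t-b_t\|\le\E\|\hat b_t-\hat b'\|\le\sqrt2\,\Prob(O_t\ne O')\le2\sqrt2\,\Prob(O_t\ne o^*(U_t)).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:track}
If $(Z_t,O_t)$ is stationary and $Z_t\in\Delta$, then, for $j\in\{1,2\}$,
$$\E\|Z_t-\beta_t\|^j\le K\,\E\|Z_t-\Phi_{O_t}(Z_{t-1})\|^j.$$
\end{lemma}
\begin{proof}
Apply \eqref{eq:contract} and Minkowski's inequality to the telescoping series
$$Z_t-\beta_t=\sum_{k\ge0}\Big[\Phi_{O_{t-k+1:t}}(Z_{t-k})-\Phi_{O_{t-k+1:t}}\big(\Phi_{O_{t-k}}(Z_{t-k-1})\big)\Big].\qedhere$$
\end{proof}

\subsection{Precision versus Information Content}

Let $[x]_\epsilon=\lfloor x/\epsilon\rfloor\in\mathbb Z^d$, with the floor taken coordinatewise, and define
$$R(\epsilon)=\Ent([\beta_t]_\epsilon).$$

\begin{lemma}\label{lem:round}
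For each $a\ge1$ there is a constant $K_a$ such that the following hold for all $\epsilon>0$ and all $\Delta$-valued random variables $Z$.
\begin{enumerate}
\item[(i)] If $\E\|Z-g(W)\|\le a\epsilon$ for some function $g$, then $\Ent([Z]_\epsilon|W)\le K_a$.
\item[(ii)] If $\E\|Z-\beta_t\|\le a\epsilon$, then $\Ent([Z]_\epsilon)\le R(\epsilon)+K_a$ and $\I(Z;H_t)\ge R(\epsilon)-K_a$.
\item[(iii)] If $\epsilon'\ge\epsilon/a$, then $R(\epsilon')\le R(\epsilon)+K_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integer vector $[Z]_\epsilon-[g(W)]_\epsilon$ has mean norm at most $a+\sqrt d$, so its entropy is bounded in terms of $a$ and $d$. This gives (i). After enlarging $K_a$, part (i) bounds $\Ent([Z]_\epsilon|[\beta_t]_\epsilon)$, $\Ent([\beta_t]_\epsilon|Z)$, and $\Ent([\beta_t]_{\epsilon'}|[\beta_t]_\epsilon)$. These bounds give (ii) and (iii).
\end{proof}

\begin{summary}
\begin{itemize}
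\item The {\bf frontier} $C(f,\ell)$ is the capacity needed to meet separate budgets for forgetting and implasticity.
\item In a regular environment, each error is comparable to a mean squared displacement of the agent's belief.
\item Describing the posterior to mean precision $\epsilon$ takes $R(\epsilon)+O(1)$ nats.
\end{itemize}
\end{summary}

\section{Lower Bounds on Capacity}\label{sec:lower}

An agent saves capacity by letting its belief stray from the posterior. Lemma~\ref{lem:dist} suggests that a displacement of size $\epsilon$ should cost about $\epsilon^2$ in either kind of error. But implasticity moves a belief only by mixing it with beliefs that arise from a \emph{different} latest observation. If those are far away, a displacement of size $\epsilon$ comes from an $\epsilon$-probability of a gross mistake, and it costs about $\epsilon$.

\begin{definition}[legible environment]
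Let $S_o$ be the set of posteriors $\lim_n\Phi_{o_{-n:0}}(\mu)$ of all infinite histories with $o_0=o$. The environment is \emph{legible} if the sets $S_o$ are pairwise disjoint.
\end{definition}

\begin{theorem}\label{th:lower}
Consider a regular environment and $f,\ell\ge0$ with $0<f+\ell\le1$. Every agent with $\Fg\le f$ and $\Lp\le\ell$ satisfies
$$\I(U_t;H_t)\ge R\big(\sqrt{f+\ell}\big)-K.$$
If the environment is also legible, then
$$\I(U_t;H_t)\ge R\big(\sqrt f+\ell\big)-K.$$
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:dist}(i) and~\ref{lem:track} give
\begin{equation}\label{eq:l2}
\E\|b_t-\beta_t\|^2\le K(f+\ell).
\end{equation}
Since $b_t$ is a function of $U_t$, the first claim follows from Lemma~\ref{lem:round}(ii).

By \eqref{eq:contract}, the posterior is a continuous function of the history, so each $S_o$ is compact. In a legible environment these sets are therefore at mutual distance at least some $\gamma>0$. Let $o^*(U_t)$ index the set nearest to $b_t$. Then \eqref{eq:l2} gives
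$$\Prob(O_t\ne o^*(U_t))\le\Prob(\|b_t-\beta_t\|\ge\gamma/2)\le K(f+\ell).$$
Consequently,
\begin{align*}
\E\|b_t-\beta_t\|
&\overset{(a)}{\le}K\,\E\|\Phi_{O_t}(b_{t-1})-\hat b_t\|+K\,\E\|\hat b_t-b_t\|\\
&\overset{(b)}{\le}K\sqrt f+K(f+\ell)\\
&\le K\big(\sqrt f+\ell\big),
\end{align*}
where $(a)$ uses Lemma~\ref{lem:track} and $(b)$ uses parts (i) and (iv) of Lemma~\ref{lem:dist}. Lemma~\ref{lem:round}(ii) completes the proof.
\end{proof}

\section{Learning Without Forgetting}\label{sec:upper}

We now construct agents with countable state sets. For each, it suffices to find a stationary law of the Markov chain $(\theta_t,U_t)$. Such a law is a family of nonnegative row vectors $m_u$, of total mass one, with
\begin{equation}\label{eq:balance}
m_{u'}=\sum_{u,o}\psi(u'|u,o)\,m_uT_o.
\end{equation}
Indeed, in the two-sided stationary chain, the law of $\theta_t$ given $(U_{t-k:t},O_{t-k+1:t})$ is $\Phi_{O_{t-k+1:t}}$ applied to the normalization of $m_{U_{t-k}}$. By \eqref{eq:contract}, $\Prob(\theta_t=\cdot|\mathcal F_t)=\beta_t$. The chain thus defines an agent, and its belief $b_t$ is the normalization of $m_{U_t}$.

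By an \emph{$\epsilon$-net} of a set we mean a maximal subset whose points are at mutual distance at least $\epsilon$.

\subsection{An Agent Without Implasticity}

Our first agent rounds the posterior at every step, as in \citet{feng}, and also stores the latest observation.

\begin{lemma}\label{lem:filter}
For each $\epsilon\in(0,1]$, some agent has $\Lp=0$, $\Fg\le K\epsilon^2$, and $\Ent(U_t)\le R(\epsilon)+K$.
\end{lemma}
\begin{proof}
Let $G_t$ be the point of an $\epsilon$-net of $\Delta$ nearest to $\Phi_{O_t}(G_{t-1})$, and let $U_t=(G_t,O_t)$. The chain is finite, so it has a stationary law. Clearly $\Lp=0$. Lemma~\ref{lem:track} gives $\E\|G_t-\beta_t\|^2\le K\epsilon^2$, and Lemma~\ref{lem:dist}(iii) bounds $\Fg$. Each value of $[G_t]_\epsilon$ is shared by at most $K$ net points, so Lemma~\ref{lem:round}(ii) bounds the entropy.
\end{proof}

\subsection{Erasing by Cancellation}

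Rounding merges states that hold different beliefs, which counts as forgetting. Merging states that hold \emph{identical} beliefs does not. We therefore want an agent that steers its exact belief onto a net, using only updates that can be undone from the latest observation.

The following device does this. The agent privately draws a guess of the next $n$ observations and deletes each letter of the guess as it comes true. A deletion can be undone, because the deleted letter equals the observation. If the whole guess comes true, the agent no longer knows which word it saw. Its belief is then a mixture whose weights it has chosen through the law of the guess. The next lemma shows that these mixtures offer enough freedom.

Let $V$ be the affine hull of the points $\Phi_w(\mu)$ over all words $w$, and let $\Delta'=\Delta\cap V$. Each $\Phi_o$ maps $\Delta'$ into itself, because the linear span of the vectors $\mu T_w$ is invariant under $T_o$.

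\begin{lemma}\label{lem:ball}
There are $n\ge1$, $r>0$, and a closed ball $B$ of radius $r$ in $V$ such that, for all $x\in\Delta'$,
$$B\subseteq\mathcal D_n(x):=\mathrm{conv}\{\Phi_v(x):v\in\ospace^n\}.$$
\end{lemma}
\begin{proof}
Since $\mu T_v=\sum_o\mu T_{ov}$, the sets $\mathcal D_n(\mu)$ increase with $n$. Their union has affine hull $V$, so for all large $n$ they contain a fixed ball of $V$, say of radius $2r$. By \eqref{eq:contract}, we can choose such an $n$ with $\|\Phi_v(x)-\Phi_v(\mu)\|\le r$ for all $x$ and all $v\in\ospace^n$. The support functions of $\mathcal D_n(x)$ and $\mathcal D_n(\mu)$ then differ by at most $r$ in each unit direction. Both sets lie in $V$, so $\mathcal D_n(x)$ contains the concentric ball of radius $r$.
\end{proof}

\begin{theorem}\label{th:cancel}
In a regular environment, for each $\epsilon\in(0,1]$, some agent has
$$\Fg=0,\qquad\Lp\le K\epsilon,\qquad\Ent(U_t)\le R(\epsilon)+K.$$
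\end{theorem}
\begin{proof}
Take $n,r,B$ from Lemma~\ref{lem:ball}. Fix a word $w\in\ospace^n$ and an $r\epsilon$-net $\mathcal G$ of $\Delta'$. Let $p_0>0$ be the minimum of $P_x(v)$ over $x\in\Delta$ and $v\in\ospace^n$.

\textbf{The law of the guess.} For $x\in\Delta'$, the set $(1-\epsilon)\Phi_w(x)+\epsilon B$ is a ball in $V$ of radius $r\epsilon$ with center in $\Delta'$. It therefore contains a point $\Gamma(x)\in\mathcal G$. By Lemma~\ref{lem:ball}, $\Gamma(x)=\sum_v\lambda_v\Phi_v(x)$ for a probability vector $\lambda$ with $\lambda_w\ge1-\epsilon$. Let $c_x$ be the law on $\ospace^n$ proportional to $\lambda_v/P_x(v)$. Then
\begin{equation}\label{eq:rare}
1-c_x(w)\le\epsilon/p_0.
\end{equation}
For a word $s$ of length at most $n$, define
$$z_x(s)=\sum_{v\in\ospace^{n-|s|}}c_x(vs)\,xT_v.$$
These vectors satisfy
\begin{equation}\label{eq:z}
z_x(s)=c_x(s)x\ \text{ if }|s|=n,\qquad
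z_x(s)=\sum_oz_x(os)T_o\ \text{ if }|s|<n,\qquad
z_x(\varnothing)\propto\Gamma(x).
\end{equation}
Summing over lengths shows that the probabilities of the possible outcomes of a guess add to one:
\begin{equation}\label{eq:mass}
\underbrace{z_x(\varnothing)\one}_{\text{success, at least }p_0}+\underbrace{\sum_{s\ne\varnothing}\ \sum_{o\ne s_1}z_x(s)T_o\one}_{\text{failure}}=1.
\end{equation}

\textbf{The agent.} The state is a triple $(g,\Lambda,s)$. The \emph{anchor} $g$ lies in $\mathcal G$. The \emph{log} $\Lambda$ is a list of failures, each a pair of a remaining guess and the observation that contradicted it. The word $s$ is what remains of the current guess.

We attach a belief $x(g,\Lambda)\in\Delta'$ and a weight $y(g,\Lambda)$ to each anchor and log. Set $x(g,\varnothing)=g$ and $y(g,\varnothing)=1$. If $\Lambda'$ extends $\Lambda$ by the failure $(s,o)$, define them by
$$y(g,\Lambda')\,x(g,\Lambda')=y(g,\Lambda)\,z_{x(g,\Lambda)}(s)\,T_o.$$
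Logs of weight zero are omitted. On observing $o$, the agent takes two steps.
\begin{enumerate}
\item If $s$ is empty, it replaces its state by $(g',\varnothing,v)$, where $g'=\Gamma(x(g,\Lambda))$ and $v\sim c_{g'}$.
\item Call the resulting triple $(g,\Lambda,s)$. If $o=s_1$, it deletes the first letter of $s$. Otherwise it appends $(s,o)$ to the log, obtaining $\Lambda'$, and draws a new guess from $c_{x(g,\Lambda')}$.
\end{enumerate}
Triples with an empty log and $|s|=n$ occur only between the two steps. We do not count them as states.

\textbf{Steady state.} By \eqref{eq:mass}, the logs of length $k$ have total weight at most $(1-p_0)^k$ for each anchor, and
$$Q(g,g')=\sum_{\Lambda:\ \Gamma(x(g,\Lambda))=g'}y(g,\Lambda)\,z_{x(g,\Lambda)}(\varnothing)\one$$
is a stochastic matrix on the finite set $\mathcal G$. Let $\nu$ be a stationary law of $Q$, and put
$$m_{(g,\Lambda,s)}=N^{-1}\nu(g)\,y(g,\Lambda)\,z_{x(g,\Lambda)}(s).$$
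The normalizing constant satisfies $1\le N\le(n+1)/p_0$.

The vectors of all states with an empty guess and target $g'$ sum to $N^{-1}\nu(g')g'$. Step 1 therefore sends to $(g',\varnothing,v)$ exactly the vector that the displayed formula assigns to that triple. In step 2, deletions reproduce the formula for $|s|<n$, by the second identity in \eqref{eq:z}. Failures reproduce it for $|s|=n$, by the first identity and the definition of $x$ and $y$. Hence \eqref{eq:balance} holds.

\textbf{Forgetting.} The belief attached to a triple is the normalization of $z_{x(g,\Lambda)}(s)$. By \eqref{eq:z}, step 1 leaves it unchanged. Step 2 can be undone from $(U_t,O_t)$: if $|s|<n$, prepend $O_t$ to $s$, and if $|s|=n$, remove the last entry of the log and restore the guess recorded there. Thus $b_{t-1}$ is a function of $(U_t,O_t)$, and $\Fg=0$ by Lemma~\ref{lem:dist}(ii).

\textbf{Implasticity.} Let $o^*(g,\Lambda,s)$ be the last logged observation if $|s|=n$, and the letter $w_{n-|s|}$ otherwise. This rule errs only after a deletion from a guess other than $w$. By \eqref{eq:rare},
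$$\Prob(O_t\ne o^*(U_t))\le\sum_{g,\Lambda}\nu(g)\,y(g,\Lambda)\,\frac{n\epsilon}{p_0}\le\frac{n\epsilon}{p_0^2}.$$
Since $\hat b_t=\Phi_{O_t}(b_{t-1})$, Lemma~\ref{lem:dist}(iv) gives
\begin{equation}\label{eq:step}
\E\|b_t-\Phi_{O_t}(b_{t-1})\|\le K\epsilon.
\end{equation}
Distances in $\Delta$ are bounded, so Lemma~\ref{lem:dist}(i) gives $\Lp\le K\epsilon$.

\textbf{Entropy.} The log is a word over a fixed finite alphabet, and it has length $k$ with probability at most $(n+1)(1-p_0)^k$. The log and guess therefore have entropy at most $K$. It remains to bound the entropy of the anchor.

Let $Z_t=[b_t]_\epsilon$. By \eqref{eq:step} and Lemmas~\ref{lem:track} and~\ref{lem:round}, $\Ent(Z_t)\le R(\epsilon)+K$ and $\Ent(Z_t|Z_{t-1},O_t)\le K$. Stationarity then gives
$$\Ent(Z_{t-1}|Z_t)=\Ent(Z_t|Z_{t-1})\le K.$$
Let $\iota_t=-\ln\Prob_{Z_{t-1}|Z_t}(Z_{t-1}|Z_t)$. This variable is nonnegative and $\mathcal F_t$-measurable, and $\E\iota_t\le K$.

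Let $J$ be the least $k\ge1$ for which $U_{t-k}$ has an empty guess. The anchor of $U_t$ is $b_{t-J}$. In any $n$ consecutive steps the guess becomes empty with conditional probability at least $p_0$, so
$$\Prob(J\ge k\,|\,\mathcal F_{t-k+1})\le Ke^{-k/K}.$$
Hence $\Ent(J)\le K$, and
$$\Ent(Z_{t-J:t-1}|Z_t,J)\overset{(a)}{\le}\sum_{k\ge1}\E\big[1\{J\ge k\}\,\iota_{t-k+1}\big]\overset{(b)}{\le}K\sum_{k\ge1}e^{-k/K}\le K.$$
Here $(a)$ is Gibbs' inequality, applied with the product of the backward kernels as the comparison law, and $(b)$ follows by conditioning on $\mathcal F_{t-k+1}$. Finally, $Z_{t-J}$ determines the anchor up to $K$ choices. The anchor thus has entropy at most $R(\epsilon)+K$.
\end{proof}

\subsection{The Square-Root Law}

The two agents together give our main result.

\begin{theorem}\label{th:main}
In a regular environment, for all $f,\ell\ge0$ with $0<f+\ell\le1$,
$$R\big(\sqrt{f+\ell}\big)-K\le C(f,\ell)\le R\big(\sqrt f+\ell\big)+K.$$
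If the environment is also legible, then
$$\big|C(f,\ell)-R\big(\sqrt f+\ell\big)\big|\le K.$$
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{th:lower}. If $\sqrt f\ge\ell$, use Lemma~\ref{lem:filter} with $\epsilon=\sqrt f/K$. Otherwise use Theorem~\ref{th:cancel} with $\epsilon=\ell/K$. For large enough $K$, both budgets are met and $\epsilon\ge(\sqrt f+\ell)/(2K)$. Now apply Lemma~\ref{lem:round}(iii).
\end{proof}

In a legible environment, $C(0,\ell)=C(\ell^2,0)+O(1)$. Any agent that never forgets can therefore be replaced by one with a bounded number of extra nats whose error is at most the square of the original error. Conversely, in every regular environment, giving up forgetting costs no more than taking the square root of a small error, again with a bounded number of extra nats.

\subsection{Erasing with Synonyms}

Call two distinct words $v,v'$ of equal length \emph{synonyms} if $T_v=T_{v'}$. Which of the two occurred is a fair bit that says nothing about the future. An agent can use such bits to encrypt what it wants to discard. Once the key has passed, the ciphertext is useless and can be dropped without forgetting.

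Synonyms may be rare, so the key may arrive much more slowly than the information to be discarded. We get around this by showing that $\lceil\log_2d\rceil$ key bits suffice to dispose of a record of any fixed size.

\begin{theorem}\label{th:syn}
Consider a regular environment that has a pair of synonyms and in which every $T_o$ is invertible. For all $f,\ell\ge0$ with $0<f+\ell\le1$,
$$\big|C(f,\ell)-R\big(\sqrt{f+\ell}\big)\big|\le K.$$
\end{theorem}
\begin{proof}
By Theorem~\ref{th:lower} and Lemmas~\ref{lem:round}(iii) and~\ref{lem:filter}, it suffices to find, for each $\epsilon\in(0,1]$, an agent with $\Fg=0$, $\Lp\le K\epsilon^2$, and $\Ent(U_t)\le R(\epsilon)+K$.

By invertibility we can cancel any common suffix of $v$ and $v'$, so assume that their last letters differ. Invertibility also gives
\begin{equation}\label{eq:expand}
\|\Phi_w(x)-\Phi_w(y)\|\ge K^{-|w|}\|x-y\|\qquad(x,y\in\Delta).
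\end{equation}
Let $n=|v|$, $p_0=\min_xP_x(v)$, $\kappa=\lceil\log_2d\rceil$, and $M=\lceil2(\kappa+1)/p_0\rceil$.

\textbf{The base state.} The agent reads observations in blocks of length $n$. Its base state $W_t$ consists of a checkpoint $G$ in an $\epsilon$-net of $\Delta$, a buffer of the observations since the checkpoint, and a counter. When a completed block equals $v$ or $v'$, it is recorded only as a star, with $T_\star=T_v$. We call the bit that distinguishes $v$ from $v'$ the \emph{key} of that star.

The counter holds the number of stars in the current \emph{episode}, which ends at its $(\kappa+1)$th star. At that step the agent \emph{consolidates}. It removes the oldest $M$ blocks from the buffer, or all blocks if there are fewer. If the removed word is $\omega$, it replaces $G$ by the net point nearest to $\Phi_\omega(G)$. It also resets the counter.

After consolidation the buffer is empty or ends in a star. The counter therefore locates the start of the current episode, and the base state determines the base state with which that episode began.

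\textbf{Steady state.} Start with an empty buffer. Suppose that at some time the buffer holds at least $k$ complete blocks and was last empty $m\ge k$ blocks ago. Each consolidation since then removed $M$ blocks, so these $m$ blocks contain at most $(\kappa+1)m/M+\kappa\le p_0m/2+\kappa$ stars. Each block is a star with conditional probability at least $p_0$. A Chernoff bound and a union bound over $m\ge k$ show that this event has probability at most $Ke^{-k/K}$, uniformly in time.

The laws of $(\theta_t,W_t)$ are thus tight. Any limit point of their time averages is a stationary law with mean buffer length at most $K$. We fix such a law.

\textbf{The pad.} At a consolidation, let $Z$ be the checkpoint and buffer just after the final star is recorded and before any blocks are removed. By \eqref{eq:expand}, $Z$ has at most $K$ possible values given the new base state $w$. Put
$$x_{w,z}=\E[\beta_t|W_t=w,Z=z],\qquad \bar x_w=\E[\beta_t|W_t=w].$$
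The conditional law of $Z$ lies in the polytope $\{\pi\ge0:\sum_z\pi(z)x_{w,z}=\bar x_w\}$. This polytope is defined by $d$ equations, which also force $\sum_z\pi(z)=1$. It has at most $K$ vertices $\pi_j$, and each is supported on at most $d$ points.

Write the conditional law of $Z$ as $\sum_ja_j\pi_j$. The agent draws an index $J=j$ with probability proportional to $a_j\pi_j(Z)$. Given $(w,j)$, the law of $Z$ is then $\pi_j$, so
\begin{equation}\label{eq:private}
\E[\beta_t|W_t=w,J=j]=\bar x_w.
\end{equation}
The agent stores $J$ and a string $I\in\{0,1\}^\kappa$ that identifies $Z$ within the support of $\pi_J$. At the $i$th star of the new episode, for $i\le\kappa$, it adds the key to the $i$th bit of $I$ modulo two. At the next consolidation it overwrites $(J,I)$. The full state $U_t=(W_t,J,I)$ is stationary, because it is obtained from the stationary base process by a fresh draw at each consolidation.

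\textbf{Forgetting.} When a star is recorded, $O_t$ reveals its key. A step without consolidation can therefore be undone from $(U_t,O_t)$. At a consolidation, $U_t$ determines $Z$, so $(U_t,O_t)$ determines $W_{t-1}$. By Lemma~\ref{lem:dist}(ii), it is enough to show that $b_{t-1}$ is then a function of $W_{t-1}$.

Let $w$ be the base state at the start of the episode, and let $\omega$ be the word recorded since. Both are determined by $W_{t-1}$. All $\kappa$ bits of $I$ have been masked. Given the masked string, each original string $i$ corresponds to exactly one sequence of keys, and every sequence of keys yields the same matrix $T_\omega$. The vector of the state $U_{t-1}$ is therefore
$$\sum_i m_{(w,j,i)}T_\omega\ \propto\ \bar x_wT_\omega,$$
by \eqref{eq:private}. Its normalization depends only on $W_{t-1}$, so $\Fg=0$.

\textbf{Implasticity and entropy.} Let $X_t$ be the result of applying the Bayesian updates in the buffer to $G$. It equals $\Phi_{O_t}(X_{t-1})$ except at consolidations, where the two differ by at most $K\epsilon$, by \eqref{eq:contract}. Lemma~\ref{lem:track} gives $\E\|X_t-\beta_t\|^2\le K\epsilon^2$. Hence $\Lp\le K\epsilon^2$ and $\Ent([X_t]_\epsilon)\le R(\epsilon)+K$.

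The buffer, counter, and pad have entropy at most $K$. Given $[X_t]_\epsilon$ and a buffer of length $k$, \eqref{eq:expand} leaves at most $K^{k+1}$ choices for $G$. The mean buffer length is bounded, so $\Ent(U_t)\le R(\epsilon)+K$.
\end{proof}

\begin{summary}
In a regular environment:
\begin{itemize}
\item Every positive error level can be reached with finite capacity and {\bf zero forgetting}.
\item If the environment is {\bf legible}, then $C(f,\ell)=R(\sqrt f+\ell)+O(1)$.
\item If it has invertible matrices and {\bf synonyms}, then $C(f,\ell)=R(\sqrt{f+\ell})+O(1)$.
\end{itemize}
\end{summary}

\section{An Environment That Requires Forgetting}\label{sec:infinite}

Both of our never-forgetting agents rely on beliefs being finite dimensional. We now show that Theorem~\ref{th:cancel} has no analogue for general environments, even those that are easy to predict.

\begin{example}\label{ex:recital}
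{\bf (recital)} Let $\ospace=\{\#,0,1\}$, and encode these symbols by $10$, $00$, and $01$. Each time is marked independently with probability $1/2$, and $O_t=\#$ exactly at marked times. After a mark at time $s$, and until the next mark, the environment emits the encoding of $O_{s-1},O_{s-2},\dots$, one bit per step.
\end{example}

Let $r_t\ge0$ be the time since the last mark, so $\Prob(r_t\ge k)=2^{-k}$. An unmarked $O_t$ copies a bit of a symbol whose time lies in $[t-2r_t,\,t-r_t)$. When we trace these references backward, each lands on a time whose mark has not yet been examined. The trace therefore ends at a mark almost surely. Thus $O_t$ is a fixed function of the marks up to time $t$, and the process is stationary.

The agent that stores the last $k$ observations has $\Lp=0$ and $\Ent(U_t)\le k\ln3$. Its state and the next mark determine $O_{t+1}$ unless $2r_{t+1}>k$. By \eqref{eq:decomp}, it has $\Fg\le2^{-k/2}$.

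\begin{theorem}\label{th:recital}
In the recital environment, consider any agent with $\mathcal C:=\I(U_t;H_t)<\infty$.
\begin{enumerate}
\item[(i)] If $\Fg=0$, then $U_t$ is independent of $H_t$.
\item[(ii)] If $\I(U_t;O_{t+1})\ge\gamma>0$, then $\Fg\ge e^{-K_\gamma(\mathcal C+1)}$, where $K_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a_k=\I(U_0;O_{-k+1:0})$, with $a_0=0$. This sequence increases to $\mathcal C$. We bound $a_n-\I(U_0;O_{1:n})$ from above and from below.

\textbf{Upper bound.} Fix $m\ge0$ and $n\ge1$, and let $W=O_{-m+1:n}$. Consider the event that time $n+1$ is marked and the next $2(m+n)$ times are not. It is independent of $\mathcal F_n$ and has probability $4^{-m-n}/2$. The observations after time $n$ reveal whether it occurred, and if it did they reveal $W$. Hence, for $1\le j\le n$,
$$\I(W;U_{j-1}|U_j,O_j)\le2\cdot4^{m+n}\Fg.$$
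Since $O_{1:n}$ is part of $W$, the chain rule gives
$$\I(W;U_{j-1}|O_{1:n})-\I(W;U_j|O_{1:n})\le\I(W;U_{j-1}|U_j,O_{1:n})\le\I(W;U_{j-1}|U_j,O_j).$$
We sum over $j$ and use
$$\I(W;U_0|O_{1:n})\ge a_m-\I(U_0;O_{1:n}),\qquad\I(W;U_n|O_{1:n})=a_{m+n}-a_n.$$
For any integer $N\ge1$, some $m\in\{0,n,\dots,(N-1)n\}$ has $a_{m+n}-a_m\le\mathcal C/N$. With this choice,
\begin{equation}\label{eq:up}
a_n-\I(U_0;O_{1:n})\le\mathcal C/N+2n4^{Nn}\Fg.
\end{equation}

\textbf{Lower bound.} Let $X$ be the set of marked times in $\{1,\dots,n\}$, and let $Y=O_{-n+1:0}$. The set $X$ is a function of $O_{1:n}$ and is independent of $(U_0,Y)$. Therefore $\I(U_0;O_{1:n})=\I(U_0;O_{1:n}|X)$.

The event $\{2r_t<t\text{ for }1\le t\le n\}$ is determined by $X$, and on this event $X$ determines $O_{1:n}$. Increasing events in independent bits are positively correlated \citep{harris}, so its probability is at least
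$$c=\prod_{t\ge1}\big(1-2^{-\lceil t/2\rceil}\big)>0.$$
For every other value $x$ of $X$, we use $\I(U_0;O_{1:n}|X=x)\le a_n+\Ent(O_{1:n}|Y,X=x)$.

The event $\{2r_t<t+n\text{ for }1\le t\le n\}$ is determined by $(X,Y)$, and on this event $(X,Y)$ determines $O_{1:n}$. It fails with probability at most $n2^{-n/2}$. Hence $\Ent(O_{1:n}|X,Y)\le\eta_n:=n^22^{-n/2}\ln3$, and
\begin{equation}\label{eq:down}
\I(U_0;O_{1:n})\le(1-c)a_n+\eta_n.
\end{equation}

\textbf{Conclusion.} Together, \eqref{eq:up} and \eqref{eq:down} give
$$c\,a_n\le\mathcal C/N+\eta_n+2n4^{Nn}\Fg.$$
If $\Fg=0$, let $N\to\infty$ and then $n\to\infty$ to obtain $\mathcal C=0$. This proves (i).

Under the hypothesis of (ii), $\mathcal C\ge\gamma$, and \eqref{eq:down} gives $a_n\ge\gamma-\eta_n$. Choose $n$, depending only on $\gamma$, with $\eta_n\le c\gamma/8$, and let $N=\lceil4\mathcal C/(c\gamma)\rceil$. Then $\Fg\ge c\gamma\,4^{-Nn}/(4n)$, which proves (ii).
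\end{proof}

Let $e_0=\I(O_{t+1};H_t)$ be the error of an agent that learns nothing. It is positive, because the history determines the next recited bit and both values of that bit occur. By \eqref{eq:decomp}, $\I(U_t;O_{t+1})=e_0-\Fg-\Lp$. Combining the theorem with the agent that stores recent observations gives the following frontier.

\begin{summary}
In the recital environment, for every fixed $\ell\in[0,e_0)$,
$$C(f,\ell)=\Theta\big(\ln(1/f)\big)\ \text{ as }f\to0,\qquad C(0,\ell)=\infty.$$
\end{summary}

\section{Case Studies}\label{sec:cases}

\subsection{Coin Replacement}

Both ends of Theorem~\ref{th:main} occur in Example~\ref{ex:coin}. Represent a belief $x$ by $\xi=x_1-x_2$, and let $a=2p-1$. The updates are the increasing maps
$$\Phi_\pm(\xi)=(1-q)\frac{\xi\pm a}{1\pm a\xi}.$$

\textbf{With frequent replacement, never forgetting doubles the capacity.} Suppose that $q>2p(1-p)$. This is equivalent to $\Phi_+(a)<a$. Since $\Phi_+(-a)=0$, symmetry shows that both maps send $[-a,a]$ into $(-a,a)$. Every posterior thus lies in $(-a,a)$, and its sign is the latest observation. The environment is legible.

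Appendix~\ref{app:dim} shows that $R(\epsilon)\sim D\ln(1/\epsilon)$ for a constant $D>0$. By Theorem~\ref{th:main}, as $f+\ell\to0$,
$$C(f,\ell)\sim D\ln\frac1{\sqrt f+\ell}.$$
The least capacity for total error $\varepsilon$ is therefore asymptotic to $\frac D2\ln(1/\varepsilon)$. Among agents that never forget, it is asymptotic to $D\ln(1/\varepsilon)$.

\textbf{An irrelevant bit removes the doubling.} In the same environment, append an independent fair bit to each observation. The new matrices are $T_{(o,0)}=T_{(o,1)}=T_o/2$. The posterior and the function $R$ are unchanged, but there are now synonyms of length one. Theorem~\ref{th:syn} gives $C(0,\varepsilon)\sim\frac D2\ln(1/\varepsilon)$.

\textbf{Synonyms also arise without added noise.} For every $p\in(1/2,1)$, there is a $q\in(0,1)$ for which $v={+}{-}{-}{-}{+}$ and $v'={-}{+}{+}{+}{-}$ are synonyms. To see this, write $T_v=M_vA$, where
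$$M_v=E_+AE_-AE_-AE_-AE_+.$$
This matrix is symmetric, and $M_{v'}$ is obtained from it by exchanging the two latent states. The words are therefore synonyms when $M_v(1,1)=M_v(2,2)$. The difference of these entries is continuous in $q$. It equals $p^2(1-p)^2(1-2p)<0$ at $q=0$ and $(2p-1)/16>0$ at $q=1$, so it vanishes in between. Theorem~\ref{th:syn} applies at any such zero.

\subsection{LMS with an AR(1) Process}

Real-valued labels supply an almost irrelevant key through their trailing digits. We illustrate this in the didactic example of \citet[Section 4.2]{kumar}, where capacity is measured by mutual information. The latent state $\theta_t$ is a stationary Gaussian AR(1) process, and
$$Y_{t+1}=\theta_t+W_{t+1},\qquad U_{t+1}=(1-\alpha)U_t+\alpha Y_{t+1}+Q_{t+1}.$$
Here $\alpha\in(0,1)$, and $W$ and $Q$ are iid centered Gaussian sequences with positive variances, independent of each other and of $\theta$.

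\begin{theorem}
For every $f>0$, the stationary LMS state can be extended to a state $(U_t,B_t)$ that has forgetting at most $f$ and satisfies
$$\I(U_t,B_t;H_t)\le\I(U_t;H_t)+\ln\frac1{1-\alpha}.$$
\end{theorem}
\begin{proof}
Let $\Psi$ be the distribution function of $Q_t$, and let $B_t=(\Psi(Q_t)+MY_t)\bmod1$ for a constant $M$. Write $h$ for differential entropy, and let $N_t=\sum_{k\ge0}(1-\alpha)^kQ_{t-k}$. Then $\I(U_t;H_t)=h(U_t)-h(N_t)$. Given $H_t$, the variable $B_t$ is uniform on $[0,1)$ and is almost surely an invertible function of $Q_t$. Since $h(B_t|U_t)\le0$,
$$\I(U_t,B_t;H_t)\le h(U_t)-h(N_t|Q_t)=h(U_t)-h(N_t)-\ln(1-\alpha).$$

The triples $(U_t,B_t,Y_t)$ and $(U_{t-1},Q_t,Y_t)$ determine each other. Therefore
\begin{align*}
\Fg=\I(Y_{t+1:\infty};B_{t-1}|U_{t-1},Q_t,Y_t)
&\overset{(a)}{\le}\I(\theta_{t-1};B_{t-1}|U_{t-1})\\
&\le-h(B_{t-1}|\theta_{t-1},U_{t-1},Q_{t-1}),
\end{align*}
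where $(a)$ holds because $(Y_{t:\infty},Q_t)\perp(U_{t-1},B_{t-1})\,|\,\theta_{t-1}$. Given the three variables in the last expression, $Y_{t-1}$ is Gaussian with a positive variance that does not depend on $M$. The conditional density of $B_{t-1}$ is thus a wrapped Gaussian, which tends uniformly to one as $M\to\infty$. Hence $\Fg\to0$.
\end{proof}

Enlarging the state cannot increase total error. For a small stepsize $\alpha$, about $\alpha$ extra nats therefore remove nearly all of the measured forgetting of this agent, while the LMS recursion runs exactly as before.

\section{Conclusion}

\textbf{Summary.} In regular hidden Markov environments, forgetting can always be avoided. Up to a bounded number of nats, the price is at most a square root in the error. Legible environments exact this price in full, and environments with invertible matrices and synonyms do not exact it at all. In the recital environment, a finite-capacity agent cannot learn without forgetting. The split between forgetting and implasticity can thus express a real constraint, but that constraint is sensitive to features of the observations that have no predictive value.

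\textbf{Future Research.} We have not determined the frontier for regular environments covered by neither of our two conditions. The quantity $\Ent(O_t|\beta_t)$, which is closely related to the ambiguity rate of \citet{jurgens}, seems a natural starting point. Our never-forgetting agents are randomized and have countably many states, and we do not know whether comparable results hold with finite state sets. It would also be useful to have a definition of forgetting that is unaffected by irrelevant noise.

\appendix

\section{Posterior Entropy for Coin Replacement}\label{app:dim}

The formula below is the usual ratio of entropy to Lyapunov exponent for a contracting system without overlaps. See \citet{barany} for its role in the study of hidden Markov posteriors. We include a proof for completeness, and we identify beliefs with points $\xi\in[-1,1]$.

\begin{lemma}
In Example~\ref{ex:coin} with $q>2p(1-p)$, let $h$ be the entropy rate of the observations and let $\chi=-\E\ln\Phi'_{O_1}(\beta_0)$. Then $h,\chi\in(0,\infty)$, and $R(\epsilon)/\ln(1/\epsilon)\to D=h/\chi$ as $\epsilon\to0$.
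\end{lemma}
\begin{proof}
Each outcome has conditional probability at least $1-p$, so $h>0$. Let $L_n$ be the derivative of $\Phi_{O_{-n+1:0}}$ at $\beta_{-n}$. The functions $\ln\Phi'_\pm$ are bounded and Lipschitz on $[-1,1]$. By the chain rule and the ergodic theorem, $n^{-1}\ln L_n\to-\chi$ almost surely. By \eqref{eq:contract}, $\chi>0$, and the derivative of $\Phi_{O_{-n+1:0}}$ is within a factor $K$ of $L_n$ throughout $[-1,1]$.

A history that shares its last $n$ observations with $H_0$ therefore has a posterior within $KL_n$ of $\beta_0$. By legibility, every other history has a posterior at distance at least $K^{-1}\min_{k<n}L_k$ from $\beta_0$.

Fix $\gamma\in(0,1)$, and let $n_\pm=\lfloor(1\pm\gamma)\ln(1/\epsilon)/\chi\rfloor$. With probability tending to one, $[\beta_0]_\epsilon$ determines the last $n_-$ observations, and the last $n_+$ observations determine $[\beta_0]_\epsilon$ up to $K$ choices. Each of these variables takes at most $\epsilon^{-K}$ values for small $\epsilon$. Fano's inequality gives
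$$hn_--o(\ln(1/\epsilon))\le R(\epsilon)\le hn_++o(\ln(1/\epsilon)).$$
Dividing by $\ln(1/\epsilon)$ and letting $\epsilon\to0$ and then $\gamma\to0$ completes the proof.
\end{proof}

\end{document}
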